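# Analysis of Weak Topics in Variational Bayesian Latent Dirichlet Allocation: Topic Sizes Are Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

*Variational Bayesian* (VB) learning can prune surplus topics from *latent Dirichlet allocation* (LDA). Its asymptotic theory treats topics that are either plainly present or absent. We ask how weak a topic can be and still survive, and what VB then reports. For long documents, positive true factors, and Dirichlet hyperparameters at least $1/2$ in the sparse phase, we determine the free energy uniformly up to a bounded error. *The number of words in each surviving topic is, up to constant factors, the corresponding singular value of the count matrix.* VB then chooses the number of topics by an explicit information criterion, whose penalty is half of what the known free energy suggests. We also find the limiting shape of a weak topic and the exact order of the probability of keeping a spurious one. The size law and the error exponent are extended to sparser priors under a lower bound on the cost of a topic.

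## 1 Introduction

LDA [2] describes each of $M$ documents as a mixture of topics over $L$ words. Nakajima et al. [1] derived the leading term of its VB free energy as the document length $N$ grows. In their formula, a topic that occurs in every document and uses every word costs $\kappa\log N$, where

$$\kappa=\frac{L-1}{2}-M\Big(\alpha-\frac12\Big) \tag{1}$$

and $\alpha$ is the hyperparameter of the topic proportions. They assume that the true word distribution is within $O(N^{-1})$ of a fixed low-rank matrix, and they count only topics that take a fixed share of the corpus.

This leaves out the cases in which pruning is a hard decision: a rare topic, or two topics that are nearly the same. One might expect such a topic to be kept when it improves the log-likelihood by $\kappa\log N$. We show that about half of this suffices. VB pays according to the logarithm of a topic's word count, and the non-identifiability of the factorization lets it reduce that count to the order of a singular value. A barely detectable topic needs only about $\sqrt{N\log N}$ words. The resulting selection rule is

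$$\text{deviance}+\kappa\,(\log N+\log\log N)\times(\text{number of topics}).$$

The closest work besides [1] concerns two other models. For fully observed Gaussian matrix factorization, the global VB solution is a thresholded and shrunken singular value decomposition [3]. That result uses a rotational symmetry that LDA lacks. For finite mixtures with a fixed truth, the VB free energy and the emptying of components were analyzed in [4, 5, 7]. Pham, Le and Ho [6] recently obtained limit laws in that setting, with bounded counts for redundant components. They also observe that a component holding about $\sqrt N$ observations perturbs the density at the noise level, at a cost proportional to the logarithm of its count.

For LDA itself, Hayashi [8] computed the exact Bayes free energy coefficient at a fixed truth for positive bounded priors. Ghorbani et al. [9] found an instability of the mean-field approximation in a high-dimensional Gaussian variant. We know of no earlier result on the detection boundary, the weak-topic sizes, or the error probability of VB pruning in LDA.

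## 2 Formulation

This section fixes the model, the VB solution, and the asymptotic setup.

### 2.1 Latent Dirichlet Allocation

Let $X$ be the $L\times M$ matrix of word counts, with column sums $N^{(m)}$, and let $N=\min_mN^{(m)}$. Document $m$ is modeled as a sample from column $m$ of $B\Theta^\top$. The $H$ columns of $B$ have independent symmetric Dirichlet priors with parameter $\eta$, and the rows of $\Theta$ have independent symmetric Dirichlet priors with parameter $\alpha$. As in [1], $H=\min(L,M)$.

### 2.2 Variational Bayesian Learning

Let $w$ denote the words and $z$ their topic assignments. A *VB solution* is a global minimizer of

$$\Big\langle\log\frac{q(\Theta,B)\,q(z)}{p(w,z,\Theta,B)}\Big\rangle_{q(\Theta,B)q(z)},$$

and $F$ is the minimum value.

Let $x_h$ be the $L\times M$ matrix of expected counts assigned to topic $h$, so that $\sum_hx_h=X$. Write $n_h$ for its total, $n_h\beta_h$ for its row sums, and $n_h\phi_h$ for its column sums. Thus $\beta_h$ and $\phi_h$ are the distributions of the topic over words and over documents. The posterior means are

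$$\widehat B_{lh}=\frac{\eta+n_h\beta_{lh}}{L\eta+n_h},\qquad \widehat\Theta_{mh}=\frac{\alpha+n_h\phi_{mh}}{H\alpha+N^{(m)}}.$$

We order the topics so that $n_1\ge\dots\ge n_H$, and define the number of surviving topics by

$$\widehat K=\#\{h:n_h>N^{1/4}\}.$$

Any exponent in $(0,1/2)$ gives the same results.

### 2.3 Asymptotic Setup

We fix $L,M,\alpha,\eta$ and let $N\to\infty$. A *table* is a matrix $y=n\beta\phi^\top$ with $n\ge0$ and probability vectors $\beta,\phi$. Let $\Omega$ be the set of nonzero matrices $U$ that are sums of $\operatorname{rank}U$ entrywise positive tables. It contains $B^*\Theta^{*\top}$ whenever both factors are positive and have full column rank. This holds almost surely for factors drawn from Dirichlet distributions.

We assume that $X/N$ stays in a compact subset of $\Omega$. No rank is prescribed, so the singular values $\sigma_1\ge\dots\ge\sigma_H$ of $X$ may lie on different scales. In deterministic statements, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the compact set and the fixed parameters.

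In probabilistic statements, all documents have length $N$, and the columns of $X$ are independent multinomial samples from a true matrix. Since $\Omega$ is open (Lemma 2), the assumption holds with probability tending to one if the true matrix converges to a point of $\Omega$.

## 3 Theoretical Analysis

We first rewrite the free energy as a penalized factorization problem. We then analyze it for $\alpha,\eta\ge1/2$, and afterwards for sparser priors.

### 3.1 Explicit Form of Free Energy

Put $\rho=\sqrt{N\log N}$ and

$$D(X\|Y)=\sum_{l,m}\Big(X_{lm}\log\frac{X_{lm}}{Y_{lm}}-X_{lm}+Y_{lm}\Big),\qquad g_c(t)=\log\frac{\Gamma(c+t)}{\Gamma(c)}-t\log t+t.$$

For a table $y=n\beta\phi^\top$ and tables $y_1,\dots,y_H$, define

$$R(y)=g_{L\eta}(n)-\sum_mg_\alpha(n\phi_m)-\sum_lg_\eta(n\beta_l),$$

$$J(y_1,\dots,y_H)=D\Big(X\,\Big\|\sum_hy_h\Big)+\sum_hR(y_h).$$

Finally, let

$$F_0=-\sum_{l,m}X_{lm}\log\frac{X_{lm}}{N^{(m)}}+\sum_mg_{H\alpha}(N^{(m)}).$$

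The following lemma holds for all $\alpha,\eta>0$ (the proof is in Appendix A).

**Lemma 1** *We have $F=F_0+\inf J+o(1)$. The tables $\widehat y_h=n_h\beta_h\phi_h^\top$ of any VB solution satisfy $J(\widehat y)=\inf J+o(1)$, and their sum satisfies $\widehat Y=X+O(\rho)$.*

By Stirling's formula, $g_c(t)-(c-\frac12)\log(1+t)$ is bounded on $[0,\infty)$ and converges as $t\to\infty$. Hence, uniformly over tables,

$$R(y)=\kappa\log(1+n)+\Big(\alpha-\frac12\Big)\sum_m\log\frac{1+n}{1+n\phi_m}+\Big(\eta-\frac12\Big)\sum_l\log\frac{1+n}{1+n\beta_l}+O(1). \tag{2}$$

When $\kappa>0$, small topics are preferred. The $h$-th largest table in a sum cannot be much smaller than the $h$-th singular value of that sum. The next lemma shows that nonnegativity is no further obstacle (Appendix B).

**Lemma 2** *The set $\Omega$ is open. Uniformly on its compact subsets, every $U$ is a sum of $H$ tables such that all entries of the $h$-th table are $\asymp\sigma_h(U)$.*

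### 3.2 Asymptotic Analysis of VB Solution

Define the deviance at rank $K$ and the penalty per topic by

$$G_K=2\inf\{D(X\|Y):Y>0,\ \operatorname{rank}Y\le K\},\qquad \tau=\kappa\log(N\log N).$$

Our main theorem is deterministic. It is proved, with its corollaries, in Appendix C.

**Theorem 1** *Let $\alpha,\eta\ge1/2$ and $\kappa>0$. For large $N$, every VB solution has the following properties.*

*(i) For $h\le\widehat K$, we have $n_h\asymp\sigma_h\gtrsim\rho$. For $h>\widehat K$, we have $n_h=O(1)$ and $\sigma_h\lesssim\rho$.*

*(ii) $G_{\widehat K}+\widehat K\tau=\min_K(G_K+K\tau)+O(1)$.*

*(iii) With $\log_+=\max(\log,0)$,*

$$F=F_0+\frac12\min_K(G_K+K\tau)+\kappa\sum_{h=1}^H\log_+\frac{\sigma_h}{\rho}+O(1).$$

In particular, no topic has a size of order strictly between $1$ and $\sqrt{N\log N}$. Part (ii) gives the detection boundary.

**Corollary 1** *Let $\alpha,\eta\ge1/2$ and $\kappa>0$. Let the true matrices $U_N$ have rank at most $r+1$ and converge to a matrix in $\Omega$ of rank $r<H$. Suppose that*

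$$\frac{N}{\log N}\,\inf_{Y>0,\ \operatorname{rank}Y\le r}D(U_N\|Y)\longrightarrow c\in[0,\infty].$$

*With probability tending to one, $\widehat K=r$ if $c<\kappa/2$, and $\widehat K=r+1$ if $c>\kappa/2$.*

For positive true factors and $\eta>1/2$, Corollary 1 of [1] leaves the sparsity undetermined when

$$\frac12+\frac{L-1}{2M}<\alpha<\frac12+\frac{L\eta-1/2}{M}.$$

The whole interval is dense.

**Corollary 2** *Let $\alpha,\eta\ge1/2$, and fix a true matrix in $\Omega$ of rank $r$. With probability tending to one, if $\kappa>0$ then $r$ topics have size $\asymp N$ and the rest have size $O(1)$. If $\kappa<0$, all $H$ topics have size $\asymp N$.*

We next identify the weak topic that VB reports (Appendix D). We set $\sigma_{H+1}=0$.

**Theorem 2** *Let $\alpha,\eta>1/2$ and $\kappa>0$. Consider a sequence with $X/N\to U\in\Omega$, where $U$ has rank $r$, column space $\mathcal W$ and row space $\mathcal V$. Suppose that $\widehat K=r+1$, that $\sigma_{r+2}=o(\sigma_{r+1})$, and that the $(r+1)$-th pair of singular vectors of $X$ converges to $(u,v)$. Then*

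$$n_{r+1}=\frac{(1+o(1))\,\sigma_{r+1}}{(u^\top\beta_{r+1})(v^\top\phi_{r+1})}.$$

*Every limit point of $(\beta_{r+1},\phi_{r+1})$ maximizes*

$$\Phi(\beta,\phi)=\kappa\log\big[(u^\top\beta)(v^\top\phi)\big]+\Big(\eta-\frac12\Big)\sum_l\log\beta_l+\Big(\alpha-\frac12\Big)\sum_m\log\phi_m$$

*over positive probability vectors $\beta\in\mathcal W+\mathbb Ru$ and $\phi\in\mathcal V+\mathbb Rv$ with $(u^\top\beta)(v^\top\phi)>0$.*

For each sign of $u^\top\beta$, this problem is strictly concave. The reported topic stays a fixed distance from $\mathcal W$, however faint the signal. The signal strength appears only in the topic's size.

Noise can also cross the threshold, and we can determine how often (Appendix E).

**Theorem 3** *Let $\alpha,\eta\ge1/2$ and $\kappa>0$. For a fixed true matrix $U^*\in\Omega$ of rank $r<H$,*

$$\Pr(\widehat K\ne r)\asymp N^{-\kappa/2}(\log N)^{(L+M-2r-3-\kappa)/2}.$$

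### 3.3 Asymptotic Analysis under Sparser Priors

If $\alpha$ or $\eta$ is below $1/2$, a topic becomes cheaper by omitting documents or words. Put

$$a=\max(\tfrac12-\alpha,0),\qquad b=\max(\tfrac12-\eta,0),\qquad \kappa_1=\kappa-a(M-1)-b(L-1).$$

Here $\kappa_1$ is the cost coefficient of the cheapest topic. It equals $\kappa$ if $\alpha,\eta\ge1/2$, and $(L-1)\eta+\frac12-\alpha$ if $\alpha,\eta\le1/2$.

Let $r<H$, and let $U^*=\sum_{h\le r}\beta_h^*\theta_h^{*\top}=B^*\Theta^{*\top}$ have positive LDA parameters. Take a positive probability vector $\beta'$ and a vector $\theta'$ with $0<\theta'<\theta_r^*$ entrywise. Moving the weight $\theta'$ from topic $r$ to a near copy $(1-\varepsilon)\beta_r^*+\varepsilon\beta'$ gives the true matrix

$$U_\varepsilon=U^*+\varepsilon(\beta'-\beta_r^*)\theta'^\top .$$

The following theorem is proved in Appendix F.

**Theorem 4** *Let $\alpha,\eta>0$. For Lebesgue-almost every $(B^*,\Theta^*,\beta',\theta')$, the following hold.*

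*(i) Let $\varepsilon=N^{-\gamma}$ with $0<\gamma<1/2$ and $\gamma\kappa_1\ge r(r+1)$. Then $n_{r+1}/(N\varepsilon)$ and its reciprocal are $O_p(1)$, and $n_h=O_p(1)$ for $h>r+1$.*

*(ii) Let $\varepsilon=0$ and $\kappa_1\ge2r^2$. Then $\Pr(\widehat K\ne r)=N^{-\kappa_1/2+o(1)}$.*

Both conditions on $\kappa_1$ hold for a sufficiently large fixed vocabulary.

### 3.4 Discussion

The proof of Theorem 1 shows that, up to a bounded error, VB-LDA minimizes

$$D(X\|Y)+\kappa\sum_h\log(1+\sigma_h(Y)).$$

This is a log-determinant surrogate for rank [11]. Penalties of a similar kind arise from Bayesian treatments of Gaussian low-rank models [12]. Here the penalty comes from Dirichlet priors on nonnegative factors, and Lemma 2 takes the place of rotational symmetry.

In regular models, selection by the VB free energy agrees asymptotically with BIC [10], so the free energy coefficient also gives the detection boundary. In LDA the coefficient is $\kappa$, whereas the boundary is at $\kappa/2$. The expansion at a fixed truth is not uniform near matrices of lower rank, which is where the selection is decided.

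The error exponent also depends on $M$ differently from the cost of a full topic. For $\alpha,\eta<1/2$, that cost grows linearly in $M$. Yet the exponent in Theorem 4(ii) does not depend on $M$, because a spurious topic can consist of one word in one document.

## 4 Illustration

The following example can be solved in closed form. Let $L$ and $M$ be even, and let $e\in\{\pm1\}^L$ and $f\in\{\pm1\}^M$ each sum to zero. Take

$$U_{lm}=\frac{1+\varepsilon e_lf_m}{L},\qquad\varepsilon\to0.$$

There are two true topics $(\mathbf 1\pm\varepsilon e)/L$, and each generates half of the documents. Let $\alpha,\eta>1/2$ and $\kappa>0$.

The divergence from rank one is $(1+o(1))M\varepsilon^2/2$. By Corollary 1, the second topic appears at

$$\varepsilon^2\sim\frac{\kappa\log N}{MN}.$$

Above this boundary, apply Theorem 2 with $\beta=(\mathbf 1+pe)/L$ and $\phi=(\mathbf 1+qf)/M$. Up to a constant,

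$$\Phi=\kappa\log(pq)+\tfrac L2(\eta-\tfrac12)\log(1-p^2)+\tfrac M2(\alpha-\tfrac12)\log(1-q^2).$$

Therefore

$$p^2=\frac{\kappa}{\kappa+L(\eta-\frac12)},\qquad q^2=\frac{\kappa}{\kappa+M(\alpha-\frac12)},\qquad \frac{n_2}{MN}\sim\frac{\varepsilon}{pq}.$$

For $L=M=100$, $\alpha=3/4$ and $\eta=1$, we get $|p|\approx0.57$ and a corpus share of about $2.48\,\varepsilon$. The two balanced, similar topics are thus reported as one average topic and one small, strongly contrasting topic. The likelihood cannot distinguish these two descriptions, and VB selects the second.

## 5 Conclusion

We determined when VB-LDA keeps a weak topic, how many words it assigns to that topic, what the topic looks like, and how often a spurious topic appears. The results concern global minimizers with fixed $L$ and $M$ and positive true factors, and the bounded errors may be large when $L$ and $M$ are. For hyperparameters below $1/2$, we proved the size law for one generic weak topic and the error exponent, under the conditions of Theorem 4. A full selection rule for those priors remains open.

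## References

[1] S. Nakajima, I. Sato, M. Sugiyama, K. Watanabe, and H. Kobayashi. Analysis of variational Bayesian latent Dirichlet allocation: Weaker sparsity than MAP. *NIPS*, 2014.

[2] D. M. Blei, A. Y. Ng, and M. I. Jordan. Latent Dirichlet allocation. *JMLR*, 3, 2003.

[3] S. Nakajima, M. Sugiyama, S. D. Babacan, and R. Tomioka. Global analytic solution of fully-observed variational Bayesian matrix factorization. *JMLR*, 14, 2013.

[4] K. Watanabe and S. Watanabe. Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *JMLR*, 7, 2006.

[5] C. Wang and Y. Yang. Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.

[6] T. M. Pham, D. Le, and N. Ho. Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

[7] N. Kariya and S. Watanabe. Testing homogeneity for normal mixture models: Variational Bayes approach. arXiv:1912.07041.

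[8] N. Hayashi. The exact asymptotic form of Bayesian generalization error in latent Dirichlet allocation. arXiv:2008.01304.

[9] B. Ghorbani, H. Javadi, and A. Montanari. An instability in variational inference for topic models. arXiv:1802.00568.

[10] Y. Zhang and Y. Yang. Bayesian model selection via mean-field variational approximation. *JRSS B*, 86, 2024.

[11] M. Fazel, H. Hindi, and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *American Control Conference*, 2003.

[12] D. Wipf. Non-convex rank minimization via an empirical Bayesian approach. *UAI*, 2012.

[13] M. T. Chu, R. E. Funderlic, and G. H. Golub. A rank-one reduction formula and its applications to matrix factorizations. *SIAM Review*, 37, 1995.

[14] H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.*, 25, 1954.

[15] S. Kuriki and A. Takemura. Tail probabilities of the maxima of multilinear forms and their applications. *Ann. Statist.*, 29, 2001.

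## A Proof of Lemma 1

All entries of $X$ are $\asymp N$. Hence $D(X\|Y)\lesssim\log N$ implies $Y=X+O(\rho)$. For $X',Y,Y'=X+O(\rho)$, Taylor expansion gives

$$D(X\|Y)\asymp\frac{\|X-Y\|^2}{N},\qquad |D(X'\|Y')-D(X\|Y)|\lesssim\frac{\rho}{N}\big(\|X-X'\|+\|Y-Y'\|\big). \tag{3}$$

Given $q(\Theta,B)$, the optimal $q(z)$ is a product with equal factors for occurrences of the same word in the same document. Such a $q(z)$ is determined by $(x_h)$. Optimizing $q(\Theta,B)$ in turn gives Dirichlet factors and the free energy

$$\begin{aligned}F(x)={}&\sum_{l,m,h}x_{lmh}\log\frac{x_{lmh}}{X_{lm}}+\sum_m\log\frac{\Gamma(H\alpha+N^{(m)})}{\Gamma(H\alpha)}\\&+\sum_h\Big[\log\frac{\Gamma(L\eta+n_h)}{\Gamma(L\eta)}-\sum_m\log\frac{\Gamma(\alpha+n_h\phi_{mh})}{\Gamma(\alpha)}-\sum_l\log\frac{\Gamma(\eta+n_h\beta_{lh})}{\Gamma(\eta)}\Big].\end{aligned}$$

Let $\bar x_h$ be the table with the same row and column sums as $x_h$. Substituting the definition of $g_c$ gives

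$$F(x)=F_0+\sum_h\big[D(x_h\|\bar x_h)+R(\bar x_h)\big]\ge F_0+J(\bar x), \tag{4}$$

where the last step is the log-sum inequality.

Conversely, $X$ is the sum of its rows and also the sum of its columns, so $\inf J\le C\log N$. Take tables with $J(y)\le\inf J+1$ and sum $Y$. We have $|R(y)|\lesssim1+\log(1+n)$ and $D(X\|Y)\ge\frac12\sum Y_{lm}-O(N)$. These force $Y=O(N)$, then $D(X\|Y)\lesssim\log N$, and hence $Y=X+O(\rho)$.

Set $x_{lmh}=y_{lmh}X_{lm}/Y_{lm}$. The table $\bar x_h$ minimizes $D(x_h\|\cdot)$ among tables, so

$$\sum_hD(x_h\|\bar x_h)\le\sum_hD(x_h\|y_h)=D(X\|Y).$$

The marginal sums of $x_h$ are $1+o(1)$ times those of $y_h$. Since $tg_c'(t)$ is bounded on $(0,\infty)$, we have $R(\bar x_h)=R(y_h)+o(1)$. Thus $F\le F_0+\inf J+o(1)$. Together with (4), this proves the first two claims. The preceding paragraph, applied to $\widehat y$, proves the third. $\square$

## B Proof of Lemma 2

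We use a continuity property. Suppose $U_0=B_0\Theta_0^\top$ has rank $r$ and both factors have $r$ columns. If $U'\to U_0$ with rank $r$, then

$$B_1=U'\Theta_0(\Theta_0^\top\Theta_0)^{-1},\qquad \Theta_1^\top=B_1^+U' \tag{5}$$

satisfy $U'=B_1\Theta_1^\top$ and $(B_1,\Theta_1)\to(B_0,\Theta_0)$. Here $^+$ denotes the pseudoinverse.

Now let $B_0$ and $\Theta_0$ be positive. Fix $p,q\in\mathbb R^r$ such that all entries of $B_0p$ and $\Theta_0q$ are at least $3$. For $U$ near $U_0$, apply (5) to its rank-$r$ truncation, so that

$$U=B_1\Theta_1^\top+\sum_{j>r}s_ju_jv_j^\top,\qquad s_j=\sigma_j(U),$$

with unit vectors $u_j,v_j$. Define, in this order,

$$b_j=u_j+B_1p,\qquad \Theta_2=\Theta_1-\sum_{j>r}s_jv_jp^\top,$$

$$t_j=v_j+\Theta_2q,\qquad B_2=B_1-\sum_{j>r}s_jb_jq^\top.$$

Then

$$U=B_1\Theta_2^\top+\sum_{j>r}s_jb_jv_j^\top=B_2\Theta_2^\top+\sum_{j>r}s_jb_jt_j^\top .$$

On a small neighborhood of $U_0$, all entries of $B_2,\Theta_2,b_j,t_j$ are bounded above and below by positive constants, and $\sigma_h(U)\asymp1$ for $h\le r$. This is the required decomposition. It has exactly $\operatorname{rank}U$ nonzero terms, so $U\in\Omega$. A finite cover gives uniformity on compact sets. $\square$

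## C Proofs of Theorem 1 and Its Corollaries

**Reduction to singular values.** Put

$$J_0(Y)=D(X\|Y)+\kappa\sum_h\log(1+\sigma_h(Y)),\qquad \widehat\sigma_h=\sigma_h(\widehat Y).$$

Lemma 2 and (2) give $\inf J\le J_0(Y)+O(1)$ for every $Y=X+O(\rho)$.

The first $h-1$ tables of $\widehat y$ have a sum of rank at most $h-1$, so $\widehat\sigma_h\le\sum_{j\ge h}\|\widehat y_j\|\le Hn_h$. Moreover, the second and third terms in (2) are nonnegative. Hence $J(\widehat y)\ge J_0(\widehat Y)-O(1)$, and Lemma 1 gives

$$\inf J=J_0(\widehat Y)+O(1)\le J_0(Y)+O(1)\qquad\text{for }Y=X+O(\rho). \tag{6}$$

Each inequality used in this lower bound therefore has bounded slack. Consequently,

$$1+n_h\asymp1+\widehat\sigma_h,\qquad\text{and the second and third terms in (2) are }O(1)\text{ at each }\widehat y_h. \tag{7}$$

**Proof of (i).** Suppose $\widehat\sigma_h\le\rho$, and delete the $h$-th singular component of $\widehat Y$. By (3) and (6),

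$$\kappa\log(1+\widehat\sigma_h)\le C(1+\widehat\sigma_h\rho/N).$$

For large $N$, this inequality fails at a sufficiently large constant. It also fails at $\delta\rho$ for a sufficiently small constant $\delta$, since $\rho^2/N=\log N$. By concavity it fails in between. Thus $\widehat\sigma_h=O(1)$ or $\widehat\sigma_h\gtrsim\rho$. By (7), the latter holds exactly for $h\le\widehat K$.

Weyl's inequality gives $|\sigma_h-\widehat\sigma_h|\lesssim\rho$. Hence $\sigma_h\lesssim\rho$ for $h>\widehat K$, and $\sigma_h\lesssim\widehat\sigma_h$ for $h\le\widehat K$.

If $\sigma_{\widehat K}\le\rho$, use the rank-$(\widehat K-1)$ truncation of $X$ in (6). This gives

$$\kappa\log\rho\le C\sigma_{\widehat K}^2/N+O(1).$$

So $\sigma_{\widehat K}\gtrsim\rho$ in all cases. Weyl's inequality now yields $\widehat\sigma_h\asymp\sigma_h$ for $h\le\widehat K$, which proves (i).

**Proof of (ii) and (iii).** Let $\Lambda=\kappa\sum_h\log_+(\sigma_h/\rho)$, and note that $\tau=2\kappa\log\rho$. By (i),

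$$J_0(\widehat Y)=D(X\|\widehat Y)+\tfrac12\widehat K\tau+\Lambda+O(1). \tag{8}$$

Truncating $\widehat Y$ to rank $\widehat K$ changes it by $O(1)$, so $D(X\|\widehat Y)\ge\frac12G_{\widehat K}-o(1)$.

Let $K$ minimize $G_K+K\tau$. Since $G_H=0$, we have $G_K\lesssim\log N$. A best fit $Y$ of rank at most $K$ therefore satisfies $Y=X+O(\rho)$, and $\sigma_h(Y)\lesssim\max(\sigma_h,\rho)$. Thus

$$J_0(Y)\le\tfrac12(G_K+K\tau)+\Lambda+O(1).$$

Together with (6) and (8), this proves (ii) and (iii). It also gives

$$D(X\|\widehat Y)=\tfrac12G_{\widehat K}+O(1). \tag{9}$$

**Proof of Corollary 1.** We have $X=NU_N+O_p(\sqrt N)$, so (i) gives $\widehat K\in\{r,r+1\}$ with probability tending to one.

If $c=\infty$, comparison with the rank-$r$ truncation of $U_N$ shows that $\sigma_{r+1}/\rho\to\infty$ in probability, and (i) applies.

If $c<\infty$, the best rank-$r$ fits to $X$ and to $NU_N$ lie within $O(\rho)$ of $X$. By (3), $G_r=(2c+o_p(1))\log N$. Also $G_{r+1}\le2D(X\|NU_N)=O_p(1)$. Now apply (ii).

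**Proof of Corollary 2.** The case $\kappa>0$ follows from (i).

For $\kappa<0$, observe that $X$ is a sum of $H$ tables with all entries $\asymp N$. Indeed, if $H=L$, write $X=A(A^{-1}X)$ with $A=(1-\delta)I+\delta\mathbf 1\mathbf 1^\top/L$ and a small fixed $\delta>0$. If $H=M$, transpose this construction. Lemma 1 and (2) then give

$$\kappa\sum_h\log(1+n_h)\le\kappa H\log N+O(1).$$

Since $\kappa<0$ and $n_h\lesssim N$, every $n_h$ is $\asymp N$. $\square$

## D Proof of Theorem 2

Let $Y=\sum_{h\le r+1}\widehat y_h=\widehat Y+O(1)$. Truncating $X$ shows that $G_{r+1}\lesssim\sigma_{r+2}^2/N$. By (3) and (9),

$$\|X-Y\|\lesssim\sigma_{r+2}+\sqrt N=o(\sigma_{r+1}).$$

Also $\sigma_{r+1}=o(\sigma_r)$. Standard perturbation bounds for singular subspaces show that $Y$ has rank $r+1$, that its column and row spaces converge to $\mathcal W+\mathbb Ru$ and $\mathcal V+\mathbb Rv$, and that

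$$\sigma_{r+1}Y^+\to vu^\top .$$

We use Wedderburn's rank reduction [13]. For $\beta$ in the column space of $Y$ and $\phi$ in its row space,

$$\operatorname{rank}(Y-n\beta\phi^\top)=\operatorname{rank}Y-1\iff n\,\phi^\top Y^+\beta=1. \tag{10}$$

Since $Y$ is a sum of $r+1$ tables and has rank $r+1$, this applies to $\widehat y_{r+1}$. Together with $n_{r+1}\asymp\sigma_{r+1}$, it gives the size formula.

By (7) and $\alpha,\eta>1/2$, the entries of $\beta_h$ and $\phi_h$ are bounded below for $h\le r+1$. Stirling's formula therefore gives

$$R(\widehat y_{r+1})=\kappa\log\sigma_{r+1}-\Phi(\beta_{r+1},\phi_{r+1})+C_*+o(1), \tag{11}$$

where $C_*$ depends only on $L,M,\alpha,\eta$.

Pass to a subsequence on which $(\beta_{r+1},\phi_{r+1})$ converges to a given limit point and the tables $\widehat y_h/N$, $h\le r$, converge. Their limits form a positive decomposition of $U$.

Take any admissible pair $(\beta,\phi)$, and approximate it by probability vectors in the column and row spaces of $Y$. By (10), these define a table $y'$ of size $\asymp\sigma_{r+1}=o(N)$ such that $Y-y'$ has rank $r$. By (5), $(Y-y')/N$ has a positive decomposition with the same limit as $(\widehat y_h/N)_{h\le r}$.

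Replace the first $r+1$ tables accordingly. Their sum is unchanged, and the first $r$ penalties change by $o(1)$. The penalty $R(y')$ is given by (11) with $\Phi(\beta,\phi)$. Lemma 1 implies $\Phi(\beta_{r+1},\phi_{r+1})\ge\Phi(\beta,\phi)-o(1)$. $\square$

## E Proof of Theorem 3

We combine the tangent cone approximation [14] with a tube estimate, as in [15].

**Gaussian approximation.** Put $Z=(X-NU^*)/\sqrt N$, and use the inner product with norm $|A|^2=\sum A_{lm}^2/U^*_{lm}$. The limit law of $Z$ is standard Gaussian on the matrices with zero column sums. This space is the orthogonal complement of $\{U^*\operatorname{diag}(c):c\in\mathbb R^M\}$.

Let $\mathcal E=\{|Z|^2\le C_0\log N\}$. For large $C_0$, its complement has probability below any prescribed power of $N$, under both the exact and the Gaussian law. On $\mathcal E$, Stirling's formula shows that each lattice point has probability $1+o(1)$ times the Gaussian measure of its lattice cell. The statistics below vary by $o(1)$ over a cell. We may therefore compute their tails under the Gaussian law.

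**The deviances.** Choose an invertible $r\times r$ block of $U^*$. Near $U^*$, the map

$$Y\mapsto(Y_{11},\,Y_{12},\,Y_{21},\,Y_{22}-Y_{21}Y_{11}^{-1}Y_{12})$$

is a smooth chart. In it, $\operatorname{rank}Y\le r+k$ means that the last block has rank at most $k$. Let $S$ be the differential of that block at $U^*$. Linearizing the chart and expanding $D$ gives, uniformly on $\mathcal E$,

$$G_{r+k}=\min\{|Z-A|^2:\operatorname{rank}S(A)\le k\}+O\big(N^{-1/2}\log^{3/2}N\big).$$

The space $\mathcal T=\ker S$ is tangent to the rank-$r$ matrices and contains every $U^*\operatorname{diag}(c)$. Under the Gaussian law, the projection $Z^\perp$ onto $\mathcal T^\perp$ is therefore standard Gaussian in dimension $\nu=(L-r)(M-r)$.

The set

$$\mathcal M=\{A\in\mathcal T^\perp:|A|=1,\ \operatorname{rank}S(A)=1\}$$

is a compact smooth submanifold of the unit sphere, of dimension $d=L+M-2r-2$. With $T=\max_{A\in\mathcal M}\langle Z,A\rangle^2$, we obtain

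$$G_r=|Z^\perp|^2+o(1),\qquad G_r-G_{r+1}=T+o(1). \tag{12}$$

**The tail.** The points of the sphere within angle $\vartheta\le\pi/2$ of $\mathcal M$ have measure $\asymp(\sin\vartheta)^{\nu-1-d}$. Conditioning on $|Z^\perp|^2=s$ gives, as $x\to\infty$,

$$\Pr(T>x)\asymp\int_x^\infty s^{\nu/2-1}e^{-s/2}(1-x/s)^{(\nu-1-d)/2}\,ds\asymp x^{(d-1)/2}e^{-x/2}.$$

On $\mathcal E$, Theorem 1 gives $\widehat K\ge r$. By part (ii) and (12), $T>\tau+C$ implies $\widehat K>r$. Conversely, $\widehat K>r$ implies $T>\tau-C$ or $|Z^\perp|^2>2\tau-C$. The last event has probability $N^{-\kappa+o(1)}$. Substituting $x=\tau\pm C$ proves the theorem. $\square$

## F Proof of Theorem 4

### F.1 Costs of Supports

For a nonzero table, let

$$\lambda(y)=\kappa-a\,\#\{m:\phi_m=0\}-b\,\#\{l:\beta_l=0\}\ge\kappa_1,$$

and let $\lambda(0)=0$. In both parts of the theorem $\kappa_1>0$, so $\lambda$ is nondecreasing in the support.

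Obtain $y^t$ from $y$ by setting to zero the rows and columns whose sums are at most $t$. Then $y^t=y+O(t)$. Moreover, $y^t\ne0$ for $t<n/\max(L,M)$, and $y^t=0$ for $t\ge n$. Writing the logarithms in (2) as integrals gives

$$R(y)\ge\int_0^\infty\frac{\lambda(y^t)}{1+t}\,dt-O(1)\ge\kappa_1\log(1+n)-O(1). \tag{13}$$

Call a table *balanced* if its nonzero entries are $\asymp n$, it has no zero column when $\alpha>1/2$, and it has no zero row when $\eta>1/2$. For such tables, $R(y)=\lambda(y)\log(1+n)+O(1)$.

Let $\lambda^*\le r\kappa$ be the least value of $\sum_h\lambda(y_h)$ over decompositions of $U^*$ into $r$ tables. We need three facts.

**(a)** *Let $(E,j)$ be $(U^*,r)$, or $(U_\varepsilon,r+1)$ with $\varepsilon>0$. There is $\delta>0$, independent of $\varepsilon$, with the following property. If $K\le H$ nonzero tables have their sum within $\delta\sigma_j(E)$ of $E$, then $K\ge j$ and*

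$$\sum_h\lambda(y_h)\ge j\kappa-j(j-1)+(K-j)(\kappa_1-j).$$

The span of the $K$ word vectors contains a $j$-dimensional subspace within $O(\delta)$ of the column space of $E$. That column space does not depend on $\varepsilon$.

Fix a support pattern with $z$ nonzero entries for these vectors. The $j$-dimensional subspaces lying in the span of some vectors with this pattern form a semialgebraic set of dimension at most $z-K+j(K-j)$. If this is less than $j(L-j)$, the closure of that set is null in the Grassmannian, and we exclude it. There are finitely many patterns. For small $\delta$ we therefore have $z\ge K+j(L-K)$.

Thus the word vectors have at most $(K-j)(L-1)+j(K-1)$ zeros in total. The document vectors obey the same bound with $M$ in place of $L$. Since $a+b<1$, the claim follows.

**(b)** *Every rank-$r$ matrix near $U^*$ is a sum of $r$ balanced tables of size $\asymp1$ and total cost $\lambda^*$.*

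For each support pattern of a pair of full-rank factors with $r$ columns, consider the product map into the manifold of rank-$r$ matrices. By Sard's theorem, we may assume that $U^*$ is a regular value of all these maps.

Take a decomposition of cost $\lambda^*$. If $\alpha>1/2$, replace the zeros of its document vectors by a small fixed positive number. Do the same for its word vectors if $\eta>1/2$. The cost is unchanged. By the implicit function theorem, the originally nonzero entries can be adjusted to reach any rank-$r$ matrix in a neighborhood of $U^*$.

The null sets excluded in (a) and (b) are invariant under positive rescaling of words and documents. By Fubini's theorem, they also give a null set of normalized LDA parameters.

**(c)** *If $N^{-1}\sum_{h\le r}y_h$ is close enough to $U^*$, then $\sum_{h\le r}R(y_h)\ge\lambda^*\log N-O(1)$.*

There is $\delta>0$ such that distance at most $\delta$ implies $\sum_{h\le r}\lambda(y_h^{\delta N})\ge\lambda^*$. Otherwise, counterexamples with $\delta\to0$ would have a subsequence along which the $y_h/N$ converge to an exact decomposition of $U^*$. Their truncated supports would eventually contain its supports, a contradiction. Now use (13).

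### F.2 Proof of (i)

With probability tending to one, $\widehat Y=NU_\varepsilon+o(N\varepsilon)$. Every $(r+1)$-minor of $U_\varepsilon$ equals $\varepsilon$ times a minor of $(B^*,\beta')$ times a minor of $(\Theta^*,\theta')$. For almost every parameter these factors are nonzero. Hence every $(r+1)\times(r+1)$ submatrix has least singular value $\asymp\varepsilon$. In particular, $n_{r+1}\gtrsim N\varepsilon$.

**Only $r$ topics are large.** Applying Lemma 2 to $U_\varepsilon$ gives

$$\inf J\le\kappa(r+1-\gamma)\log N+O_p(1).$$

Suppose $n_{r+1}\ge N/\log N$. In (13), apply (a) with $j=r+1$ for $t\le\delta'N\varepsilon$, where $\delta'$ is a small constant. For larger $t$, up to $\delta'N/\log N$, apply it with $j=r$ and $K\ge r+1$. The resulting lower bound on $J(\widehat y)$ exceeds the upper bound by

$$\big[\gamma(\kappa_1-r^2)-(1-\gamma)r(r+1)-o_p(1)\big]\log N\ge(\gamma r-o_p(1))\log N.$$

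This contradicts Lemma 1. Thus $n_{r+1}<N/\log N$ with probability tending to one, and (c) applies.

**Lower bound.** For $t\le\delta'N\varepsilon$, all $(r+1)$-minors of $\sum_h\widehat y_h^t$ are nonzero. The tables $\widehat y_h^t$ with $h>r$ therefore jointly miss at most $r$ rows and at most $r$ columns. If $k$ of them are nonzero, their total cost is at least

$$k\kappa-a\big[(k-1)M+r\big]-b\big[(k-1)L+r\big]\ge\kappa'+(k-1)(\kappa_1-1),$$

where $\kappa'=\kappa-r(a+b)$. For larger $t$, each nonzero table costs at least $\kappa_1$. Integrating and using (c), we obtain

$$J(\widehat y)\ge\lambda^*\log N+\kappa'\log(N\varepsilon)+(\kappa_1-1)\Big[\log\frac{n_{r+1}}{N\varepsilon}+\sum_{h>r+1}\log(1+n_h)\Big]-O(1). \tag{14}$$

**Upper bound.** Choose a probability vector $\beta=B^*p+p'\beta'$ with $p'>0$ as follows. If $b=0$, take $\beta=\beta'$. If $b>0$, take a vertex maximizing $p'$ in the $r$-dimensional polytope of probability vectors of this form. Such a vertex has at least $r$ zeros. Choose $\phi=\Theta^*q+q'\theta'$ in the same way, according to $a$.

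Then $\phi^\top U_\varepsilon^+\beta=p'q'/\varepsilon+O(1)$. By (10), there is $n\asymp N\varepsilon$ such that $NU_\varepsilon-n\beta\phi^\top$ has rank $r$. The subtracted table is balanced and has cost at most $\kappa'$. By (b),

$$\inf J\le\lambda^*\log N+\kappa'\log(N\varepsilon)+O_p(1).$$

The bracket in (14) is therefore $O_p(1)$. Since $n_{r+1}\gtrsim N\varepsilon$, this proves (i).

### F.3 Proof of (ii)

Work on the event $\mathcal E$ of Appendix E. The Gaussian approximation and (12) do not involve the prior. On $\mathcal E$ we have $n_r\gtrsim N$. Applying (b) to the best rank-$r$ fit gives

$$\inf J\le\tfrac12G_r+\lambda^*\log N+O(1). \tag{15}$$

If $n_{r+1}<\sqrt N$, deleting all topics after the $r$-th changes $D$ by $O(\sqrt{\log N})$. By (c) and (13),

$$J(\widehat y)\ge\tfrac12G_r+\lambda^*\log N+\kappa_1\log(1+n_{r+1})-O(\sqrt{\log N}). \tag{16}$$

Together with (15), this gives $n_{r+1}\le N^{o(1)}$, so $\widehat K=r$.

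If $n_{r+1}\ge\sqrt N$, then

$$J(\widehat y)\ge(\lambda^*+\kappa_1/2-o(1))\log N.$$

For $n_{r+1}<N/\log N$, this follows from (c) and (13). For $n_{r+1}\ge N/\log N$, fact (a) gives the coefficient $r\kappa+\kappa_1-r^2\ge\lambda^*+\kappa_1/2$.

By (15), the event $\widehat K\ne r$ thus requires $G_r\ge(\kappa_1-o(1))\log N$. By (12), its probability is at most $N^{-\kappa_1/2+o(1)}$.

For the converse, fix a table $y$ whose word vector lies outside the column space of $U^*$ and whose document vector lies outside its row space. Take the word vector to be a coordinate vector if $b>0$, and positive otherwise. Choose the document vector in the same way, according to $a$. Then $y$ is balanced, $\lambda(y)=\kappa_1$, and $y\notin\mathcal T$. Given $\delta>0$, scale it so that $|y^\perp|^2=\kappa_1+\delta$.

The event

$$\mathcal E\cap\big\{|Z^\perp-\sqrt{\log N}\,y^\perp|\le1\big\}$$

has probability $N^{-(\kappa_1+\delta)/2+o(1)}$. On this event, $G_r=(\kappa_1+\delta+o(1))\log N$, and $X-\rho y$ is within $O(\sqrt N)$ of a rank-$r$ matrix. Using (b) with the additional table $\rho y$ gives

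$$\inf J\le(\lambda^*+\kappa_1/2+o(1))\log N.$$

This is incompatible with (16). Hence $n_{r+1}\ge\sqrt N$, and $\widehat K>r$. Letting $\delta\to0$ completes the proof. $\square$
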